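# Deciding Randomly Perturbed Instances of the Point Escape Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Point Escape Problem asks whether a point leaves a closed set $A\subseteq\mathbb R^d$ under iteration of a continuous map. Neumann gave a partial decision method that halts whenever any sound method does, and showed that its halting set is dense. We ask whether the method can be made to halt with probability one by adding a random continuous perturbation to the map, drawn from a distribution that does not depend on the map. For $d\ge2$, $A\neq\mathbb R^d$, and an initial point in the interior of $A$, we show that no distribution works: the maps on which the method diverges form a nowhere dense set that is not Haar null. For $d=1$ and compact $A$ with boundary of measure zero, an explicit Gaussian process works for all continuous maps. Under the same assumption on $A$, a suitable distribution exists in every dimension once a modulus of continuity of the map is known up to a constant factor.

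**Keywords:** Dynamical Systems, Computable Analysis, Prevalence

## 1 Introduction

Many verification tasks amount to asking whether the orbit of a point $x_0$ under a map $f$ ever leaves a set $A$. When $f$ is accessible only through approximations, no algorithm can answer this on all inputs, and one has to ask how many inputs can be handled.

Neumann [13] studied this *Point Escape Problem* for continuous maps $f\colon\mathbb R^d\to\mathbb R^d$ and closed sets $A$. His algorithm searches for an iterate outside $A$ and, at the same time, for a *robust invariant*: a compact set that is mapped into its own interior and confines the orbit to $A$. It halts on every instance on which some sound method halts, and these instances form an open and dense set.

An open dense set can have very small measure, so this does not tell us whether termination is likely. For the related problems of universal termination of linear and affine loops, Neumann and Tembo [14] showed that the exceptional instances have Lebesgue measure zero. The space of all continuous maps has no Lebesgue measure, but the question still has a natural form, in the spirit of smoothed analysis [15]:

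> Is there a random continuous map $\varphi$ such that, for every continuous map $f$, the algorithm halts almost surely on $f+\varphi$?

The perturbation is drawn once, and the resulting map is iterated without further noise. The question is equivalent to asking whether the maps on which the algorithm diverges form a *Haar null* or *shy* set, in the sense of Christensen [7] and of Hunt, Sauer, and Yorke [10]. Topologically generic continuous dynamics has been studied in depth [1, 2], but to our knowledge this question has not been considered. Its answer depends on the dimension.

Our main result, Theorem 9, is that the answer is negative whenever $d\ge2$, $A\ne\mathbb R^d$, and $x_0$ is an interior point of $A$. Moreover, if $\varphi$ is bounded by a small constant that depends only on $A$ and $x_0$, then $f$ can be chosen to make the probability of divergence arbitrarily close to one. This defeats all sound decision methods at once.

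The map $f$ contains a tree of nested plateaus that tries out finer and finer guesses for the value of the perturbation. Some branch guesses correctly and converges to a fixed point $p$. One family of narrow spikes carries orbits down this branch towards $p$. A second family carries points near $p$ up the branch and out of $A$. A robust invariant would therefore have to contain $p$, a neighbourhood of $p$, and a point outside $A$. The difficulty is to ensure that the orbit of $x_0$ never meets the second family. Here we use that in dimension two or higher a randomly translated line segment misses any given point.

On the line this fails, and the answer is positive. Theorem 13 shows that if $d=1$ and $A$ is compact with boundary of measure zero, then a stationary Gaussian process slightly rougher than Brownian motion works for all continuous $f$. Gaussian processes were used as witnesses of shyness by Bayart and Heurteaux [4] and by Galeati and Gubinelli [9]. Our proof combines a Fourier estimate of the kind introduced by Berman [5] with an inequality of Lasota–Yorke type [11].

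Finally, the negative result depends on $f$ being chosen after the distribution of $\varphi$. Theorem 16 shows that in every dimension, for compact $A$ with boundary of measure zero, one distribution serves all maps with a prescribed modulus of continuity, up to constant factors. In particular, one distribution serves all Hölder continuous maps.

Section 2 fixes terminology. Sections 3, 4, and 5 prove the three results and can be read independently. Two auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

We use the supremum norm on $\mathbb R^d$. The open and closed $r$-neighbourhoods of a point or set $E$ are $B(E,r)$ and $\overline B(E,r)$. We write $E^\circ$ for the interior of $E$, $|E|$ for its Lebesgue measure, and $\#E$ for its cardinality. We put $E-F=\{x-y\mid x\in E,\ y\in F\}$. A *modulus* is a non-decreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$. A map $g$ *has modulus* $\omega$ on $E$ if $\|g(x)-g(y)\|\le\omega(\|x-y\|)$ for all $x,y\in E$.

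### 2.1 The Halting Set

Let $\mathcal C$ be the space of continuous maps $\mathbb R^d\to\mathbb R^d$ with the compact-open topology. A *robust invariant* for $g\in\mathcal C$ is a compact set $V$ with $g(V)\subseteq V^\circ$.

Fix a closed set $A\ne\mathbb R^d$ and a point $x_0\in A$. Let $\mathcal H$ consist of all $g\in\mathcal C$ such that $g^n(x_0)\notin A$ for some $n$, or $g(x_0)\in V^\circ$ for some robust invariant $V\subseteq A^\circ$. This set is open. Put $\mathcal N=\mathcal C\setminus\mathcal H$. We need only one fact from computable analysis.

**Theorem 1** (Neumann [13, Section 3.1]). *The Point Escape Algorithm halts on $(g,A,x_0)$ for all $g\in\mathcal H$. Every $g\in\mathcal N$ is a limit of maps under which $x_0$ escapes $A$, so no sound decision method halts on it.*

We obtain robust invariants from the following version of a standard construction for attractors (cf. [8]). It is proved in Appendix A.

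**Lemma 2.** *Let $S\subseteq A^\circ$ be compact with $g(S)\subseteq S$, and assume that every point of $S$ has an iterate in $S^\circ$. If the orbit of $x_0$ enters $S$ and $g^n(x_0)\in A^\circ$ for all $n\ge1$, then $g\in\mathcal H$.*

### 2.2 Random Perturbations

**Definition 3.** A *random map* is a random variable with values in $\mathcal C$. A Borel set $\mathcal S\subseteq\mathcal C$ is *shy* if there is a random map $\varphi$ such that $\Pr(f+\varphi\in\mathcal S)=0$ for all $f\in\mathcal C$.

In a finite-dimensional space the same definition yields exactly the Borel sets of Lebesgue measure zero [10].

## 3 Systems in Dimension Two and Higher

Let $d\ge2$. Until Theorem 9 we assume that $x_0=0$ and $Q:=\overline B(0,100)\subseteq A$. Fix a point $z\notin A$, a number $\eta>0$, and a modulus $\omega$ with $\omega(t)\ge t$. Let $\mathcal K$ be the set of all $\varphi\in\mathcal C$ that are bounded by $1$ on $Q$ and have modulus $\omega$ on $Q$.

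We will construct a map $f$ such that, for each $\varphi\in\mathcal K$, we have $f+\varphi+u\in\mathcal N$ for all constants $u\in\overline B(0,1)$ outside a set of measure at most $\eta$.

### 3.1 Spikes

For a non-empty finite set $X\subseteq\mathbb R^d$ and $b>0$ let
$$\Sigma(X,b)=\bigcup_{x\in X}\bigl([0,x]\cup\overline B(x,b)\bigr),$$
where $[0,x]$ denotes the line segment.

**Definition 4.** A *spike of type $(X,b)$* on a closed ball $D$ is a continuous map $\sigma\colon\mathbb R^d\to\Sigma(X,b)$ that vanishes outside $D$ and, for each $x\in X$, maps some closed ball in $D$ homothetically onto $\overline B(x,b)$. A spike of type $(\{0\},b)$ is a *magnifier of size $b$*.

Spikes of every type exist on every ball. Choose disjoint balls $\overline B(q_x,3t)\subseteq D$ for $x\in X$. Let $\sigma$ vanish outside them, and put
$$\sigma(q_x+ty)=\begin{cases}x+by&\text{if }\|y\|\le1,\\ x+b(2-\|y\|)\,y/\|y\|&\text{if }1\le\|y\|\le2,\\ (3-\|y\|)\,x&\text{if }2\le\|y\|\le3.\end{cases}$$

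**Lemma 5.** *Let $\sigma$ be a spike of type $(X,b)$ on $D$. Let $g\in\mathcal C$ and $c\in\mathbb R^d$ satisfy $\|g-\sigma-c\|\le b/4$ on $D$. Then $g(D)\supseteq\overline B(c+x,3b/4)$ for all $x\in X$.*

*Proof.* Parametrise the ball belonging to $x$ so that $g(q+ty)=c+x+by+e(y)$ for $\|y\|\le1$, where $\|e(y)\|\le b/4$. If $\|v\|\le3b/4$, then $y\mapsto(v-e(y))/b$ maps the unit ball to itself. By Brouwer's theorem it has a fixed point $y$, and $g(q+ty)=c+x+v$. ∎

### 3.2 A Tree of Guesses

We construct a finitely branching tree together with positive numbers $\ell_n\ge\theta_n\ge r_n>s_n$. The parent of a node $v$ is written $v^-$. A node $w$ of depth $n$ carries a *centre* $p_w$, a *value* $c_w$, an *exit site* $e_w$, a finite set $Y_w$ of *launch sites*, and a spike type $(X_w,b_w)$. It has three regions:

- its *cell* $\overline B(p_w,2r_n)$, except that the cell of the root is $Q$;
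- its *ring* $\{x\mid r_n/2<\|x-p_w\|<r_n\}$;
- its *core* $\overline B(p_w,s_n)$.

Let $Z_n$ be the finite set of all centres and sites of nodes of depth at most $n$. For $w$ of depth $n$, let $Z^w$ be $Z_{n+1}$ without the launch sites of the children of $w$. Put
$$\Sigma_w=\Sigma(X_w,b_w),\qquad \Gamma_v=[c_{v^-},c_v],\qquad \eta_n=2^{-n-2}\eta .$$

We start with $\ell_0=7$ and $\theta_0=r_0=1$. The root $o$ has centre $p_o=(5,0,\dots,0)$ and value $c_o=0$. Its exit site is any point of its ring. For $Y_o$ we take a finite subset of $Q^\circ\setminus\{p_o,e_o\}$ with $Q\subseteq\overline B(Y_o,1/100)$.

Suppose that the nodes of depth at most $n$, their centres, values, and sites, and the numbers $\ell_n,\theta_n,r_n$ are given. Stage $n$ has four steps.

**Step 1.** Put $\ell_{n+1}=r_n/100$. Give each node $w$ of depth $n$ one child of value $c_w+\Delta$ for every $\Delta\in\ell_{n+1}\mathbb Z^d\cap\overline B(0,2\ell_n)$.

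**Step 2.** Choose $\theta_{n+1}\le\ell_{n+1}$ so small that
$$\sum_{v\text{ of depth }n+1}\bigl|\overline B(Z_n-\Gamma_v,\,2\theta_{n+1})\bigr|<\eta_n. \tag{1}$$
This is possible because $Z_n-\Gamma_v$ is a finite union of segments and $d\ge2$. If $n\ge1$, require also that $\theta_{n+1}\le b_w/4$ for all $w$ of depth $n-1$, and that
$$\sum_{w\text{ of depth }n-1}\#Y_w\cdot\bigl|\overline B(Z^w-\Sigma_w,\,2\theta_{n+1})\bigr|<\eta_{n-1}. \tag{2}$$
This is possible by inequality (3) of the previous stage, since the sets $Z^w-\Sigma_w$ are compact.

**Step 3.** Choose $s_n$ with $\omega(s_n)\le\theta_{n+1}/100$. For $n=0$ require also that the core of the root miss $Y_o$. Choose $r_{n+1}$ and the centres of the new nodes so that their cells are pairwise disjoint and lie in the cores of their parents. In the ring of each new node $v$ choose two distinct points $e_v$ and $a_v$.

**Step 4.** Treat the nodes $w$ of depth $n$ one after another. Choose $0<R_w\le\ell_n/2$ with $R_w\le b_{w'}$ for all $w'$ treated earlier. Take it so small that, for each child $v$ of $w$, the cube $a_v+[0,R_w]^d$ lies in the ring of $v$ and misses $e_v$. For a large integer $N_w$ put
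$$b_w=\frac{R_w}{N_w},\qquad X_w=R_w\mathbb Z^d\cap\overline B(0,4\ell_n),\qquad Y_v=a_v+\bigl(b_w\mathbb Z^d\cap[0,R_w)^d\bigr),$$
where $v$ ranges over the children of $w$. Note that $\Sigma_w\subseteq\overline B(0,5\ell_n)$.

The set $Z^w$ consists of points fixed before $w$ is treated, and of the sets $Y_v$ for children $v$ of nodes treated later. Each of the latter lies in $\overline B(a_v,b_w)$. So $Z^w$ is covered by $M_w$ closed balls of radius $b_w$, where $M_w$ is known before $N_w$ is chosen. Since $Z^w$ is finite and segments are null,
$$|Z^w-\Sigma_w|\le M_w\cdot\#X_w\cdot(4b_w)^d\le M_w\,(36\ell_n/N_w)^d .$$
We can therefore choose the $N_w$ successively so that
$$\sum_{w\text{ of depth }n}\#Y_w\cdot|Z^w-\Sigma_w|<\eta_n. \tag{3}$$

This completes the stage. Each of the sequences $(\ell_n)$, $(\theta_n)$, $(r_n)$ shrinks by a factor of at least $100$ per step.

### 3.3 The Map

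With the whole tree fixed, choose $\rho_n>0$ with $\omega(\rho_n)\le\theta_{n+3}/100$. For $w$ of depth $n$, we call $\overline B(e_w,\rho_n)$ its *exit ball*, and the balls $\overline B(y,\rho_n)$ with $y\in Y_w$ its *launch balls*. Take $\rho_n$ so small that these balls are pairwise disjoint, lie in $Q$, and miss the core of $w$. Except for the launch balls of the root, we also require them to lie in the ring of $w$.

On each launch ball of $w$ place a spike of type $(X_w,b_w)$. On its exit ball place a magnifier of size $4r_{n-1}$, or of size $2\|z\|$ if $w$ is the root. For $v$ of depth $n\ge1$, let $\kappa_v\colon\mathbb R^d\to[0,1]$ be continuous, equal to $1$ on $\overline B(p_v,r_n)$, and zero outside the cell of $v$. Let $f_0$ be the sum of all these spikes and of all the maps $\kappa_v\cdot(c_v-c_{v^-})$. The terms of depth $n\geq 1$ together have norm at most $7\ell_{n-1}$, so $f_0$ is continuous.

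We now add magnifiers that will expand every small ball. Let $F_k$ be the union of the cores of depth $k$ and of the launch and exit balls of depths $k-1$ and $k$. It is a finite disjoint union of closed balls of radius at most $\theta_{k+1}/100$, so it contains no ball of radius $\theta_{k+1}/40$. By compactness there is a finite set $T_k\subseteq Q^\circ\setminus F_k$ that meets $B(x,\theta_{k+1}/40)$ whenever $\overline B(x,\theta_{k+1}/20)\subseteq Q$.

For $k=0,1,\dots$ in turn, choose $\tau_k\le\theta_{k+1}/40$ so small that the balls $\overline B(y,\tau_k)$ with $y\in T_k$ are disjoint and lie in $Q\setminus F_k$. Require also that $\omega(\tau_k)$ and the oscillation of $f_0+h_0+\dots+h_{k-1}$ on each of these balls be at most $\theta_k/200$. Let $h_k$ be the sum of one magnifier of size $\theta_k/10$ on each ball. Finally, put
$$f=f_0+\sum_{k\ge0}h_k .$$

Fix $\varphi\in\mathcal K$ and $u\in\overline B(0,1)$, and write $\psi=\varphi+u$ and $g=f+\psi$. The *owner* of a point $x\in Q$ is the deepest node whose cell contains $x$, if there is a deepest one. Points in the launch and exit balls of $v$ have owner $v$. We record three consequences of the construction.

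- **(a)** If $x$ has owner $v$ of depth $m\ge1$ and lies in no launch or exit ball, then $g(x)\in\overline B(\Gamma_v+\psi(p_v),\theta_m)$. Indeed, $f_0(x)\in\Gamma_v$, we have $h_k(x)=0$ for $k<m$, and $\|\psi(x)-\psi(p_v)\|\le\omega(s_{m-1})$.
- **(b)** On a launch or exit ball $\overline B(y,\rho_m)$ of a node $v$ of depth $m$, with spike $\sigma$, we have $\|g-\sigma-c_v-\psi(y)\|\le\theta_{m+2}$. Indeed, $f_0=c_v+\sigma$ there, and $h_k$ vanishes there for $k<m+2$.
- **(c)** The image under $g$ of any closed ball of radius $\theta_{k+1}/20$ in $Q$ contains a closed ball of radius $\theta_k/20$. Indeed, the ball contains some $\overline B(y,\tau_k)$ with $y\in T_k$. There $g-h_k$ is within $\theta_k/40$ of a constant, so Lemma 5 applies.

### 3.4 The Orbit Is Trapped

Call $u$ *good* if every node $v$, say of depth $m$, satisfies
$$\operatorname{dist}\bigl(\Gamma_v+\psi(p_v),\,Z_{m-1}\bigr)>2\theta_m\quad\text{if }m\ge1,$$
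$$\operatorname{dist}\bigl(\Sigma_v+c_v+\psi(y),\,Z^v\bigr)>2\theta_{m+2}\quad\text{for all }y\in Y_v .$$

**Lemma 6.** *For each $\varphi\in\mathcal K$, the set of $u$ that are not good has measure at most $\eta$.*

*Proof.* Each condition excludes one translate of a set appearing in (1) or (2). The total measure is at most $\sum_n2\eta_n=\eta$. ∎

The *error* of a node $w$ of depth $n$ is $\varepsilon(w)=\|c_w+\psi(p_w)-p_w\|$. We call $w$ *plausible* if $\varepsilon(w)\le7\ell_n$, and *accurate* if $\varepsilon(w)\le\ell_n$. The root is accurate, since $\|\psi\|\le2$ on $Q$.

Goodness keeps the image of a spike away from exit balls of comparable depth. Shallower exit balls are too large for this. They are avoided for a different reason: orbits reach only those deep nodes that lie close to a plausible branch.

**Lemma 7.** *If $u$ is good, then there is a set $G$ with $\overline B(0,3)\subseteq G\subseteq Q$ and $g(G)\subseteq G$.*

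*Proof.* Let $G$ consist of all $x\in Q$ that have an owner $v$, say of depth $m$, and satisfy the following:

1. All ancestors of $v$ of depth at most $m-3$ are plausible.
2. The point $x$ is not in the exit ball of $v$.
3. If $x$ is in a launch ball of $v$, then all proper ancestors of $v$ are plausible.

Clearly $\overline B(0,3)\subseteq G$. Let $x\in G$ have owner $v$ of depth $m$. Since $x$ is in no exit ball, $\|f_0(x)\|\le\sum_n2\ell_n+5\ell_0\le50$, and so $g(x)\in Q$.

If $m=0$ and $x$ is in no launch ball, then $\|g(x)\|\le3$ and we are done. Otherwise put $k=m+2$ if $x$ is in a launch ball, and $k=m$ if it is not. In both cases $k\ge1$, and all ancestors of $v$ of depth at most $k-3$ are plausible.

First suppose that $x$ is in a launch ball and $g(x)$ is in a launch ball of a child of $v$. If $m\ge1$, then (b) gives $\|g(x)-c_v-\psi(p_v)\|\le6\ell_m$, while $\|g(x)-p_v\|\le s_m\le\ell_m$. So $v$ is plausible, as it also is when $m=0$. Its proper ancestors are plausible by condition 3. Hence $g(x)\in G$.

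Now exclude this situation. By (a), (b), and goodness, $g(x)$ has distance greater than $\theta_k$ from $Z_{k-1}$, or from $Z^v$ if $x$ is in a launch ball. Since $s_{k-1}\le\theta_k$, it lies in no core of depth $k-1$. So it has an owner $v'$ of depth at most $k-1$. Since $\rho_n\le\theta_k$ for $n\ge k-3$, it lies in no launch or exit ball of depth at least $k-3$. If $k\le3$, this proves that $g(x)\in G$.

Let $k\ge4$, and let $w$ be the ancestor of $v$ of depth $j=k-3$. As $j<m$, the point $x$ lies in the core of $w$. Thus
$$\|f_0(x)-c_w\|\le\sum_{i\ge j}2\ell_i+5\ell_{j+1}\le3\ell_j,$$
and so $\|g(x)-c_w-\psi(p_w)\|\le4\ell_j$. Since $w$ is plausible,
$$\|g(x)-p_{w^-}\|\le4\ell_j+7\ell_j+s_{j-1}\le12\ell_j<r_{j-1}/2 .$$
Therefore $g(x)$ lies in the cell of $w^-$ but not in its ring. In particular, $v'$ is $w^-$ or a descendant of $w^-$.

Condition 1 for $g(x)$ concerns only depths at most $k-4$, so it holds because $w^-$ and its ancestors are plausible. If $v'\ne w^-$, we have already seen that $g(x)$ is in no launch or exit ball. If $v'=w^-$, the only such balls outside the ring are launch balls of the root, for which condition 3 is vacuous. Hence $g(x)\in G$. ∎

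### 3.5 Absence of Robust Invariants

**Lemma 8.** *If $u$ is good, then $g$ has no robust invariant $V\subseteq A$ with $g(0)\in V^\circ$.*

*Proof.* Every accurate node $w$, say of depth $n$, has an accurate child. Take the child $v$ whose increment $\Delta$ is within $\ell_{n+1}/2$ of $p_w-c_w-\psi(p_w)$. Then $\varepsilon(v)\le\ell_{n+1}/2+\omega(s_n)+s_n\le\ell_{n+1}$.

So there is an infinite branch $o=w_0,w_1,\dots$ of accurate nodes. Their cores shrink to a point $p$. All spikes vanish at $p$, so $f(p)=\lim_nc_{w_n}$. As $\varepsilon(w_n)\to0$, we obtain $g(p)=p$.

Suppose that $V$ is a robust invariant with $g(0)\in V^\circ$. We show that $z\in V$.

*The set $V$ contains a launch ball of the root.* For large $k$, the ball $D=\overline B(0,\theta_{k+1}/20)$ satisfies $g(D)\subseteq V$. All its iterates lie in $Q$ by Lemma 7. By (c), the set $g^{k+1}(D)\subseteq V\cap Q$ contains a ball of radius $1/20$. This ball contains a launch ball of the root.

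*The set $V$ contains a launch ball of every $w_n$.* Suppose that it contains the launch ball $\overline B(y,\rho_n)$ of $w=w_n$. Put $v=w_{n+1}$ and $q=c_w+\psi(y)$. Then $\|q-a_v\|\le3\ell_n$. For $n\ge1$ this follows from accuracy, and for $n=0$ from $\|q\|\le2$ and $\|a_v\|\le6$.

Choose $\lambda\in b_w\mathbb Z^d$ within $b_w/2$ of $q-a_v$. Write $\lambda=\lambda'-x$ with $\lambda'\in b_w\mathbb Z^d\cap[0,R_w)^d$ and $x\in R_w\mathbb Z^d$. Then $\|x\|\le3\ell_n+2R_w\le4\ell_n$, so $x\in X_w$. The launch site $y'=a_v+\lambda'$ of $v$ is within $b_w/2$ of $q+x$. Since $\rho_{n+1}\le\theta_{n+2}\le b_w/4$, property (b) and Lemma 5 give
$$\overline B(y',\rho_{n+1})\subseteq\overline B(q+x,3b_w/4)\subseteq g\bigl(\overline B(y,\rho_n)\bigr)\subseteq V .$$

*The set $V$ contains $z$.* These launch balls converge to $p$, so $p\in V$, and hence $p=g(p)\in V^\circ$. Thus $V$ contains the exit ball of some $w_n$. If $n\ge1$, then by (b) and Lemma 5 it contains the ball of radius $3r_{n-1}$ about $c_{w_n}+\psi(e_{w_n})$. By accuracy, this point is within $3\ell_n\le r_{n-1}$ of $p_{w_{n-1}}$. So $V$ contains the exit ball of $w_{n-1}$, and by induction that of the root. Applying Lemma 5 once more, $V$ contains $\overline B(\psi(e_o),\tfrac32\|z\|)$, which contains $z$. ∎

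We can now pass from constant shifts to arbitrary distributions.

**Theorem 9.** *Let $d\ge2$, let $A\ne\mathbb R^d$ be closed, and let $a>0$ satisfy $\overline B(x_0,100a)\subseteq A$. For every random map $\varphi$ and every $\delta>0$ there exists $f\in\mathcal C$ with*
$$\Pr(f+\varphi\in\mathcal N)\ \ge\ (1-\delta)\,\Pr\bigl(\|\varphi\|\le a\text{ on }\overline B(x_0,100a)\bigr).$$
*In particular, $\mathcal N$ is not shy.*

*Proof.* After conjugating by $x\mapsto x_0+ax$, we may assume that $x_0=0$ and $a=1$. We may also assume that $\delta<1$. Let $\beta$ be the probability on the right, and put $\eta=\delta/2$. The law of $\varphi|_Q$ is tight, and compact sets of maps on $Q$ are equicontinuous. So there is a modulus $\omega$ with $\omega(t)\geq t$ for which $\Pr(\varphi\in\mathcal K)\ge(1-\eta)\beta$.

Construct $f$ for $\omega$ and $\eta$. Let $u$ be uniform in $\overline B(0,1)$ and independent of $\varphi$. Lemmas 6, 7, and 8 give $\Pr(f+u+\varphi\in\mathcal N)\ge(1-\eta)^2\beta$. By Fubini's theorem the same bound holds for some fixed $u$, and $f+u$ is the required map.

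For the last claim, let $\varphi$ be any random map, and let $\varphi_0$ belong to the support of its law. Applying the inequality to $\varphi-\varphi_0$, for which $\beta>0$, shows that $\varphi$ does not witness shyness. ∎

## 4 One-Dimensional Systems

Let $d=1$, and let $A$ be compact with $|\partial A|=0$. Fix $0<\alpha<1/2$ and $a>0$. Let $\varphi$ be the centred stationary Gaussian process with covariance
$$\mathbb E\,\varphi(x)\varphi(y)=a^2\int_{\mathbb R}\frac{e^{i(x-y)\xi}}{(1+\xi^2)^{\alpha+1/2}}\,d\xi. \tag{4}$$
The variance of $\varphi(x)-\varphi(y)$ is comparable to $\min\{1,|x-y|^{2\alpha}\}$, so $\varphi$ can be taken to have continuous paths. Fix any $f\in\mathcal C$ and put $g=f+\varphi$.

Write $W^s$ for the $L^2$-Sobolev space of order $s$ on $\mathbb R$. The Cameron–Martin space of $\varphi$ is $W^{\alpha+1/2}\supseteq W^1$. Hence (see [6]), for every non-zero real $\chi\in C_c^\infty(\mathbb R)$ there is a decomposition
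$$g=g_0+T\chi, \tag{5}$$
where $T$ is a Gaussian variable independent of $g_0$. The density of $T$ is bounded by $C\|\chi\|_{W^1}$, with $C$ depending only on $a$ and $\alpha$.

For a compact set $K$, let $K_n=\{x\mid g^j(x)\in K\text{ for }0\le j\le n\}$. The following lemma is proved in Appendix B.

**Lemma 10.** *Almost surely, $g$ has the following properties.*

1. *Preimages of null sets are null.*
2. *For every compact $K$ there is a constant $C$ with $|K_n\cap g^{-n}(E)|\le C|E|$ for all $n$ and all Borel sets $E$.*
3. *Every compact nowhere dense set lies in a finite union $K$ of compact rational intervals for which $|K_n|\to0$ exponentially fast.*
4. *For all $k\ge1$ and almost all $x$, the map $g^k$ sends each one-sided neighbourhood of $x$ onto a neighbourhood of $g^k(x)$.*

By item 3, the points with a bounded and nowhere dense orbit form a null set. We need to show that the particular point $x_0$ avoids this set, although the set depends on $g$.

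**Lemma 11.** *Almost surely, the orbit of $x_0$ is unbounded or somewhere dense.*

*Proof.* Fix a finite union $K$ of compact rational intervals. Let $\Omega$ be the event that the conclusions of Lemma 10 hold, $|K_n|\to0$ exponentially fast, and the orbit of $x_0$ stays in $K$. By Lemma 10(3), it suffices to show that $\Omega$ has probability zero.

For small $\delta>0$, let $J=B(x_0,\delta)$ and $n=\lceil\delta^{-1/4}\rceil$. Use (5) with $\chi$ supported in $J$, $\chi(x_0)=1$, and $\|\chi\|_{W^1}=O(\delta^{-1/2})$. Let $E$ be the set of points whose orbit stays in $K$ up to and including time $n$ or its first visit to $J$, whichever comes first. This set depends only on the values of $g$ outside $J$, and hence only on $g_0$. Since $g(x_0)=g_0(x_0)+T$,
$$\Pr\bigl(g(x_0)\in E\text{ and }|E|\le\delta^{2/3}\bigr)=O(\delta^{1/6}).$$
On $\Omega$ we have $g(x_0)\in E$. By Lemma 10(2) we also have $|E|\le|K_n|+2C(n+1)\delta\le\delta^{2/3}$ for all sufficiently small $\delta$. Fatou's lemma completes the proof. ∎

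Call $(J,J')$ a *test pair* if $J'$ is a bounded open rational interval and $J\subseteq J'$ is either a compact rational interval or $\{x_0\}$. For each of these countably many pairs, fix a smooth function $\chi$ that is supported in $J'$ and equals $1$ on $J$.

**Lemma 12.** *Almost surely, the following holds for all test pairs and for $v\in\{\min_Jg,\ \max_Jg\}$. If $v,g(v),\dots,g^n(v)$ all lie outside $J'$, then they are pairwise distinct and none lies in $\partial A$.*

*Proof.* Use (5) with the function $\chi$ of the pair. The set of real numbers $v$ for which the assertion fails for some $n$ depends only on $g_0$. Its points have orbits that are finite or meet $\partial A$, so it is almost surely null by items 1 and 3 of Lemma 10. Conditionally on $g_0$, the variables $\min_Jg=\min_Jg_0+T$ and $\max_Jg=\max_Jg_0+T$ have densities. ∎

**Theorem 13.** *Let $A\subseteq\mathbb R$ be compact with $|\partial A|=0$, and let $x_0\in A$. Let $\varphi$ be the process (4), with $0<\alpha<1/2$ and $a>0$. Then for every $f\in\mathcal C$ we have $f+\varphi\in\mathcal H$ almost surely. In particular, $\mathcal N$ is shy.*

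*Proof.* We may assume that the conclusions of Lemmas 10–12 hold and that the orbit of $x_0$ stays in $A$. Let $S\subseteq A$ be its set of limit points, so that $g(S)=S$. By Lemma 11, $S$ contains an open interval, which the orbit visits infinitely often. The component $I$ of $S$ containing this interval therefore satisfies $g^m(I)\subseteq I$ for some $m\ge1$, and $S=\bigcup_{j<m}g^j(I)$. Thus $S$ is a finite union of compact intervals. They are non-degenerate by Lemma 10(1).

We first show that almost surely $\partial S$ contains no periodic orbit. Suppose that $P$ is one.

*Case 1: some point of $S^\circ$ is eventually mapped into $P$.* Let $y$ be the last point of its orbit in $S^\circ$. Choose a test pair with $y\in J\subseteq J'\subseteq S^\circ$. The interval $g(J)\subseteq S$ contains $g(y)\in\partial S$, so $g(y)$ is $\min_Jg$ or $\max_Jg$. The orbit of $g(y)$ is finite and avoids $J'$. This contradicts Lemma 12.

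*Case 2: no point of $S^\circ$ is eventually mapped into $P$.* Then the points of $S$ that are eventually mapped into $P$ form a finite set. Since $g(S)=S$, this set is mapped onto itself, hence bijectively, so it equals $P$. Let $k=\#P$ and $b\in P$. Then $b$ is the only point of $S$ that $g^k$ maps to $b$. We assume that $b$ is the right endpoint of its component of $S$, the other case being symmetric.

Choose a test pair with $g^{k-1}(b)\in J^\circ$ such that $\overline{J'}$ contains no other point of $P$. Choose rationals $q<b<q''$ so close to $b$ that $[q,b]\subseteq S$, that $g^{k-1}([q,q''])\subseteq J$, and that $g^j([q,q''])$ misses $J'$ for $0\le j<k-1$. With the decomposition (5) for this pair,
$$g^k=g_0^k+T\quad\text{on }[q,q''].$$

We claim that $\max_{[q,x]}g^k>x$ for all $x<b$ close to $b$. Fix $k$ consecutive points of the orbit of $x_0$ that lie in $S$. None equals $b$, as the orbit is infinite. The compact set $g^k(S\setminus(q,b])$ does not contain $b$ either. So for $x$ close to $b$, the interval $(x,b]$ misses this compact set and the $k$ points. If $\max_{[q,x]}g^k\le x$, then $S\setminus(x,b]$ is invariant under $g^k$, and a tail of the orbit avoids $(x,b]$. This contradicts the definition of $S$.

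Choose a rational $q'\in(q,b)$ such that the claim holds on $[q',b)$. Define
$$M(x)=\max_{[q,x]}g_0^k,\qquad \Lambda(x)=x-M(x),$$
$$R=\Bigl\{x\in[q',q'']\ \Big|\ g_0^k(x)=M(x)\text{ and }\Lambda(x)=\max_{[q',x]}\Lambda\Bigr\}.$$
The claim says that $\Lambda<T$ on $[q',b)$. Since $g^k$ maps the component of $b$ into itself and fixes $b$, we have $g_0^k(b)=M(b)$ and $\Lambda(b)=T$. Thus $b\in R$ and $T\in\Lambda(R)$.

The set $R$ is null by Lemma 10(4). For $x<y$ in $R$ we have $0\le\Lambda(y)-\Lambda(x)\le y-x$, so $\Lambda(R)$ is null too. For fixed $k,J,J',q,q',q''$, the set $\Lambda(R)$ depends only on $g_0$. The event that it is null and contains $T$ therefore has probability zero. There are countably many such choices, so Case 2 has probability zero.

We may now assume that the finite set $\partial S$ contains no periodic orbit. Then every point of $S$ has an iterate in $S^\circ$.

Let $b\in\partial S$. Following preimages in $S$, we find $y\in S^\circ$ and $n\geq1$ such that $g(y),\dots,g^n(y)=b$ all lie in $\partial S$. As in Case 1, $g(y)$ is an extreme value of $g$ on $J$ for a test pair with $J'\subseteq S^\circ$. Lemma 12 gives $b\notin\partial A$. Hence $S\subseteq A^\circ$.

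Finally, $x_0$ is not periodic, so for each $n\ge1$ the points $g(x_0),\dots,g^n(x_0)$ avoid some open rational interval around $x_0$. Lemma 12 with $J=\{x_0\}$ shows that they lie in $A^\circ$. Lemma 2 now gives $g\in\mathcal H$. ∎

## 5 Systems with a Known Modulus of Continuity

Let $d$ be arbitrary, and let $A$ be compact with $|\partial A|=0$. Membership in $\mathcal H$ depends only on the restriction of a map to $A$, so we regard $\mathcal H$ as an open subset of the Banach space $C(A,\mathbb R^d)$.

We first consider noise that is redrawn at every step, where it is a familiar fact that orbits settle in invariant regions (cf. [3]). Fix $a>0$ and $h\in C(A,\mathbb R^d)$. Let $t$ be uniform in $[a/2,a]$, and let $U_1,U_2,\dots$ be uniform in $\overline B(0,1)$, all independent. Define a chain by $X_0=x_0$ and $X_{k+1}=h(X_k)+tU_{k+1}$, stopped when it leaves $A$.

A *trap* is a compact set $V\subseteq A^\circ$ with $\overline B(h(V),t)\subseteq V^\circ$. The chain *settles at time $k\ge1$* if $X_1,\dots,X_{k-1}\in A^\circ$, and $X_k$ lies outside $A$ or in the interior of a trap.

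**Lemma 14.** *The chain settles almost surely.*

*Proof.* Call $(y_i)_i$ an *$r$-sequence* if $\|y_{i+1}-h(y_i)\|\le r$ for all $i$. For $q\in A\cap\mathbb Q^d$, let $\rho(q)$ be the supremum of all $r\ge0$ such that no $r$-sequence starting at $q$ leaves $A$, with $\sup\emptyset=0$. Almost surely, $t$ differs from all $\rho(q)$, and $X_k\notin\partial A$ for all $k\ge1$.

Suppose that the chain stays in $A$, and let $S$ be its set of limit points. If a rational open ball meets $B(h(y),t)$ for some $y\in S$, then the conditional probability of jumping into it is bounded below along a subsequence of times. By the conditional Borel–Cantelli lemma, almost surely every such ball is visited infinitely often. Hence $\overline B(h(S),t)\subseteq S$. In particular, $S$ contains a rational point $q$ with $\rho(q)\ge t$, and thus $\rho(q)>t$.

Choose $t<t'<t''<\rho(q)$. Let $R\subseteq A$ be the set of points on $t''$-sequences starting at $q$, and put $V=\overline B(h(\overline R),t')$. Then $V\subseteq B(h(R),t'')\subseteq R^\circ$, and $\overline B(h(V),t)\subseteq V^\circ$. So $V$ is a trap. The chain enters $V^\circ$, because $h(q)\in S\cap V^\circ$. ∎

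Next we imitate finitely many steps of this noise by a single random map.

**Lemma 15.** *Let $\mathcal F\subseteq C(A,\mathbb R^d)$ be compact, and let $a>0$. There are $\varepsilon>0$ and a random map $\xi$ with $\|\xi\|\le a$, taking values in a compact subset of $\mathcal C$, such that $\Pr\bigl(\operatorname{dist}(h+\xi,\mathcal N)>\varepsilon\bigr)>1/2$ for all $h\in\mathcal F$.*

*Proof.* For fixed $t,U_1,\dots,U_n$, settling by time $n$ is an open condition on $h$. Its probability is therefore lower semicontinuous in $h$, and it increases to $1$ by Lemma 14. By compactness there is an $n$ for which it exceeds $3/4$ throughout $\mathcal F$.

Divide $\mathbb R^d$ into cubes of side $s<1$, one of them centred at $x_0$. For each cube $Z$ meeting $A$, let $\kappa_Z\colon\mathbb R^d\to[0,1]$ be continuous, zero outside $Z$, and equal to $1$ on the concentric *inner cube* of side $(1-s)s$. Put
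$$\xi=t\sum_Z\kappa_ZU_Z,$$
where the $U_Z$ are uniform in $\overline B(0,1)$ and independent of each other and of $t$.

Reveal $U_Z$ when the orbit of $x_0$ under $h+\xi$ first enters $Z$. This couples the orbit with the chain until the chain lands at a point of $A$ that lies outside the inner cubes or in a cube visited before. The transition densities are at most $a^{-d}$, so this happens within $n$ steps with probability $O(s)$, uniformly in $h$. Choose $s$ to make this probability less than $1/4$.

Every trap is a robust invariant for $h+\xi$, since $\|\xi\|\le t$. By Lemma 2, $\Pr(h+\xi\in\mathcal H)>1/2$ for all $h\in\mathcal F$. Finally, $\Pr(\operatorname{dist}(h+\xi,\mathcal N)>\varepsilon)$ is lower semicontinuous in $h$ and increases to $\Pr(h+\xi\in\mathcal H)$ as $\varepsilon\downarrow0$. Compactness gives a uniform $\varepsilon$. ∎

**Theorem 16.** *Let $A\subseteq\mathbb R^d$ be compact with $|\partial A|=0$, let $x_0\in A$, let $\omega$ be a modulus, and let $a>0$. There is a random map $\varphi$ with $\|\varphi\|\le a$ such that $f+\varphi\in\mathcal H$ almost surely, for every $f\in\mathcal C$ that has modulus $M\omega$ on $A$ for some $M$.*

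*Proof.* Let $\mathcal F_n$ be the set of maps on $A$ that are bounded by $n$ and have modulus $n\omega$. It is compact by the Arzelà–Ascoli theorem. Put $a_1=a/2$. Inductively, apply Lemma 15 to $a_n$ and $\mathcal F_n+\mathcal K_1+\dots+\mathcal K_{n-1}$. This yields $\varepsilon_n$ and a random map $\xi_n$ whose restriction to $A$ takes values in a compact set $\mathcal K_n$. Put $a_{n+1}=\min\{a_n,\varepsilon_n\}/2$.

Take the $\xi_n$ independent, and let $\varphi=\sum_n\xi_n$. Given $f$, we have $f|_A\in\mathcal F_n$ for all large $n$. For each such $n$, the event
$$\operatorname{dist}(f+\xi_1+\dots+\xi_n,\mathcal N)>\varepsilon_n$$
has conditional probability greater than $1/2$ given $\xi_1,\dots,\xi_{n-1}$. So almost surely it occurs for some $n$. As $\sum_{j>n}a_j\le\varepsilon_n$, it implies that $f+\varphi\in\mathcal H$. ∎

The choice $\omega(t)=1/\log(2+1/t)$ covers all maps that are Hölder continuous on $A$.

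## 6 Conclusion and Future Work

For a compact set with boundary of measure zero and an initial point in its interior, the maps on which the Point Escape Algorithm diverges form a shy set exactly when $d=1$. In higher dimensions, a random perturbation can still guarantee termination once a modulus of continuity is prescribed.

Several questions remain. Our proof of Theorem 13 needs $\alpha<1/2$, and we do not know whether Brownian motion works for all continuous maps on the line. The distribution in Theorem 16 is built for the purpose, and we do not know whether a standard Gaussian field can replace it for Lipschitz maps when $d\ge2$. Neither positive result bounds the running time, and it would be useful to have tail estimates for the precision at which the algorithm halts.

## Appendix

### A Proof of Lemma 2

The set $S'=S\cup\{g^n(x_0)\mid n\ge1\}$ is compact, lies in $A^\circ$, and satisfies $g(S')\subseteq S'$. Each of its points has a neighbourhood that some iterate of $g$ maps into $S$. By compactness and invariance, there are $k\ge1$ and $\varepsilon>0$ with $\overline B(S',\varepsilon)\subseteq A^\circ$ and $g^k(\overline B(S',\varepsilon))\subseteq S'$. Put
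$$D(x)=\sum_{j=0}^{k-1}2^j\operatorname{dist}(g^j(x),S'),\qquad V=\{x\mid D(x)\le\varepsilon\}.$$
Then $V$ is a compact subset of $\overline B(S',\varepsilon)$. For $x\in V$ we have $g^k(x)\in S'$, and hence $D(g(x))\le D(x)/2<\varepsilon$. So $V$ is a robust invariant. It contains $g(x_0)$ in its interior, since $D(g(x_0))=0$. ∎

### B Proof of Lemma 10

Since $\alpha<1/2$, we can fix $s$ with $1<2s<1/\alpha-1$. We work with complex-valued functions. The space $W^s$ embeds into a space of bounded Hölder continuous functions. For real $\chi\in C_c^\infty(\mathbb R)$, let $L_\chi u$ be the push-forward of the measure $\chi u\,dx$ under $g$.

*Compactness.* We claim that almost surely every $L_\chi$ is a compact operator on $W^s$. Let $(u_j)_j$ be an orthonormal basis of $W^s$. The reproducing kernel $\kappa(x,y)=\sum_ju_j(x)\overline{u_j(y)}$ is bounded, because $s>1/2$. We have
$$\sum_j\bigl|\widehat{L_\chi u_j}(\xi)\bigr|^2=\iint\kappa(x,y)\,\chi(x)\chi(y)\,e^{-i\xi(g(x)-g(y))}\,dx\,dy .$$
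The map $f$ contributes only a factor of modulus one. So, for some $c>0$, the expectation of this expression is at most
$$C\iint|\chi(x)\chi(y)|\,e^{-c\xi^2\min\{1,|x-y|^{2\alpha}\}}\,dx\,dy\ \le\ C'(1+|\xi|)^{-1/\alpha}.$$
Multiplying by $(1+\xi^2)^s$ and integrating gives $\mathbb E\sum_j\|L_\chi u_j\|_{W^s}^2<\infty$. Thus $L_\chi$ is almost surely a Hilbert–Schmidt operator.

Apply this to a sequence of cutoffs $\chi_N$ that equal $1$ on $[-N,N]$. For any $\chi$ we have $L_\chi u=L_{\chi_N}(\chi u)$ when $N$ is large, and multiplication by $\chi$ is bounded on $W^s$. This proves the claim.

*Item 1.* The measures $L_{\chi_N}\chi_N$ have densities, and they dominate the push-forward of Lebesgue measure on $[-N,N]$.

*Item 2.* Let $0\le\chi\le1$ with $\chi=1$ near $K$, and put $L=L_\chi$. Let $I$ be a compact interval containing the support of $\chi$ and its image under $g$. The functions in $W^s$ that vanish outside $I$ form a closed $L$-invariant subspace $W$, on which $\|Lu\|_{L^1}\le\|u\|_{L^1}$. There is a constant $C_0$ with
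$$\|Lu\|_{W^s}\le\tfrac12\|u\|_{W^s}+C_0\|u\|_{L^1}\quad\text{for all }u\in W. \tag{6}$$
Otherwise there would be unit vectors $v_n\in W$ with $\|v_n\|_{L^1}\to0$ and $\|Lv_n\|_{W^s}\ge1/2$. By compactness, $(Lv_n)_n$ would have a non-zero limit point of $L^1$-norm zero.

Iterating (6) shows that $(L^n\chi)_n$ is bounded in $W^s$, and hence uniformly bounded. Item 2 follows from $|K_n\cap g^{-n}(E)|\le\int_EL^n\chi$.

*Item 3.* Let $P$ be compact and nowhere dense. Choose $\chi,I,W,C_0$ as above, with $\chi=1$ near $P$. Suppose that $0\ne v\in W$ and $Lv=\lambda v$ with $|\lambda|\ge1$. Then (6) gives $\|v\|_{W^s}\le2C_0|I|\,\|v\|_\infty$. By the Hölder embedding, $v$ has no zero on some interval of length $r$, where $r>0$ does not depend on $v$.

A sufficiently small neighbourhood of $P$ lies in $\{\chi=1\}$ and contains no interval of length $r$. Choose a smooth function $0\le\chi'\le1$ supported in this neighbourhood and equal to $1$ on a finite union $K\supseteq P$ of compact rational intervals.

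Suppose that $L_{\chi'}v=\lambda v$ with $0\ne v\in W$ and $|\lambda|\ge1$. Then $\int|v|\le\int\chi'|v|$, so $v$ vanishes wherever $\chi'<1$. Hence $Lv=\lambda v$, and yet $v$ has a zero in every interval of length $r$. This is a contradiction.

Every non-zero spectral value of a compact operator is an eigenvalue [12, Chapter 4], so $L_{\chi'}$ has spectral radius less than $1$ on $W$. Therefore $|K_n|\le\|L_{\chi'}^n\chi'\|_{L^1}$ decays exponentially.

*Item 4.* By item 1 and induction, it suffices to treat $k=1$. If the assertion fails at $x$, then $g(x)$ is the maximum or minimum of $g$ on the interval between $x$ and some rational number $q$. For fixed $q$, side, and type of extremum, $g$ agrees on the set of these $x$ with a monotone function. Monotone functions are differentiable almost everywhere. So if this set has positive measure, then for some integer $N$ the map $g$ is $N$-Lipschitz on a subset of $[-N,N]$ of positive measure. By the Lebesgue density theorem, the quantity
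$$m_\delta=\bigl|\{(x,y)\in[-N,N]^2\mid |x-y|\le\delta,\ |g(x)-g(y)|\le N\delta\}\bigr|$$
then satisfies $\liminf_{\delta\to0}m_\delta/\delta>0$.

On the other hand, $g(x)-g(y)$ has density at most $C|x-y|^{-\alpha}$ for $|x-y|\le1$. So $\mathbb E\,m_\delta=O(\delta^{2-\alpha})$. By Fatou's lemma, almost surely $\liminf_{\delta\to0}m_\delta/\delta=0$ for every $N$. ∎
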